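\documentclass[10pt, letterpaper, onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Solve}{\textsc{Solve}}

\title{The decoding energy needed to approach capacity:\\ tight bounds for erasure decoders with short wires}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
In the model of Grover, Woyach and Sahai, every processing element of a decoder pays for every iteration, and encoding is free. Their sphere-packing argument bounds this cost from below using only the distance that information can travel. This paper asks whether the bound can be met near capacity by elements that store a few bits, exchange one-bit messages, and follow a schedule fixed in advance. Let $\eps$ be a small gap from capacity and $P_e$ the error probability.

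First, we consider a planar mesh with nearest-neighbor wires. We show that the least decoding energy per bit is $\Theta(\sqrt{\ln(1/P_e)}/\eps)$ in two cases: 1) on the binary erasure channel, whenever $P_e\le\eps^2$; and 2) on the binary symmetric channel, in the much narrower range $\ln\ln(1/P_e)\ge\eps^{-3}$. The codes have blocklength of the optimal order, and they are decoded within a constant factor of the time that a signal needs to cross the chip.

Second, we allow any wiring of bounded degree. On the erasure channel, polylogarithmically many iterations then suffice, with energy per bit $\eps^{2-\omega-o(1)}$ when $P_e$ is a fixed power of $\eps$. Here $\omega\le 9/4$ is the exponent of matrix multiplication. Thus a cost of order $1/\eps$ is necessary and sufficient on the mesh, up to the factor $\sqrt{\ln(1/P_e)}$, but it can be avoided if long wires are free.
\end{abstract}

\section{Introduction}

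Every step towards the Shannon limit saves transmit power and makes more work for the decoder. Over a short link, the designer needs to know the rate of exchange between the two. Grover, Woyach and Sahai~\cite{GWS,SG} gave a way to bound this rate for all codes at once. Following Thompson~\cite{Thompson}, they view a decoder as a network of processing elements (PEs), each of which spends a fixed energy per iteration. They show that at gap $\eps$ from capacity and error probability $P_e$, some message bit must hear from about $\ln(1/P_e)/\eps^2$ channel outputs. The decoder has to keep running until it has.

This argument charges nothing for computing with the outputs, or for the traffic needed to collect them. Is it then far too optimistic? In its dependence on $P_e$ it is not, as~\cite{GWS} shows using regular LDPC codes. The dependence on $\eps$ was left open. With arbitrary wiring the bound grows like $\log(1/\eps)$. By contrast, Khandekar and McEliece~\cite{KM} conjectured that iterative decoding needs on the order of $1/\eps$ iterations, and Sason and Wiechman~\cite{SW} proved such a bound for several ensembles on the erasure channel. PEs of unlimited power can of course meet the sphere-packing bound, by sending an entire block to one PE. The real question concerns PEs that are as simple as logic gates.

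Wires raise a second question. Long wires are neither free nor instantaneous~\cite{CM}. Charging for them in the plane forces an energy per bit of order at least $\sqrt{\ln(1/P_e)}$~\cite{GGS,Friction,BK}, and Blake~\cite{Blake} recently gave mesh decoders for expander codes that meet this up to polylogarithmic factors. These results do not determine the dependence on $\eps$. On a mesh, the argument of~\cite{GWS} demands $\sqrt{\ln(1/P_e)}/\eps$ iterations. This is just the side of the smallest square that can hold a codeword. A decoder that meets the bound can therefore afford only a constant number of trips across the chip. A decoder with $1/\eps$ global iterations, or $1/\eps$ successive global decisions, cannot do it.

In Section~\ref{sec:mesh} we show that the bound can nevertheless be met within a constant factor. On the erasure channel this holds for all $P_e\le\eps^2$ (Theorem~\ref{thm:bec}). On the binary symmetric channel we prove it only when $P_e$ is extremely small in terms of $\eps$ (Theorem~\ref{thm:bsc}), which is the order of limits studied in~\cite{GWS}. In Section~\ref{sec:free} we return to arbitrary wiring, and decode erasures with energy polynomially smaller than $1/\eps$ (Theorem~\ref{thm:free}). Consequently the bound of~\cite{SW} does not extend to all decoders, even as a bound on energy.

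Two observations drive the erasure construction. The number of erasures among $n$ symbols is predictable to within about $\sqrt n$. So local checks can remove all but about $\sqrt n$ of the unknowns in a region, and a dense linear system in these unknowns fits in the region and can be solved in the time needed to cross it. Secondly, regions with unusual noise need several rounds of outside help, but the data involved shrinks geometrically from round to round. If we keep moving it into smaller squares, all the rounds together cost no more than the first, up to a constant.

We borrow freely from earlier work. Our tree of random matrices resembles the large-kernel polar codes of Fazeli \textit{et al.}~\cite{FHMV}, which have nearly optimal blocklength. We solve it by nested dissection~\cite{George} in place of successive cancellation. Leaving a small dense system to Gaussian elimination is familiar from inactivation decoding~\cite{Raptor}. The outer layers are generalized concatenations~\cite{BZ,BargZemor}, with expander codes~\cite{SS} or Reed--Solomon codes as components.

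\section{A decoder with short wires}
\label{sec:mesh}

\subsection{Models, definitions and problem formulation}

\subsubsection{The channel and the decoder}
The channel is either the binary erasure channel BEC$(p)$ with $0<p<1$, or the binary symmetric channel BSC$(p)$ with $0<p<\frac12$. Its capacity is $C$. A code carries $k$ uniform message bits in $m$ channel uses.

As in~\cite{GWS}, a decoder is a synchronous network of PEs, each wired to at most four others. Each channel output starts at a PE of its own. After $l$ iterations, each message bit is read from a designated PE. Every PE spends one unit of energy in every iteration, so the decoding energy per bit is
\begin{equation*}
\En=\frac{(\text{number of PEs})\times l}{k}.
\end{equation*}
Encoding is not charged.

\begin{definition}
A decoder is \textit{elementary} if each PE stores a bounded number of bits and sends one bit per wire per iteration. The update rule may depend on the PE and on the iteration number. A \textit{mesh decoder} is one whose network is a square grid.
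\end{definition}

An elementary decoder is thus a Boolean circuit spread over space and time, with the description of the code built into its rules. Our lower bound allows arbitrary PEs, and all our constructions are elementary.

We call a code with its decoder an \textit{$(\eps,P_e)$-scheme} if $k/m\ge C-\eps$ and the average bit-error probability is at most $P_e$. We write
\begin{equation*}
L=\ln(1/P_e).
\end{equation*}
Throughout, $L\ge1$ and $\eps$ is smaller than a constant depending on $p$. Implied constants depend only on $p$ unless we say otherwise, and they are uniform when $p$ ranges over a compact set. The binary entropy function is $h_b$.

\subsubsection{What a mesh can do in one crossing time}
We need a few standard operations.

\begin{lemma}
\label{lem:tools}
A square of $O(V)$ elementary PEs can do each of the following in $O(\sqrt V)$ iterations.
\begin{enumerate}
\item[(a)] Perform a fixed rearrangement, with copying allowed, on $V$ input and $V$ output bits.
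\item[(b)] Sort records of equal length and total size $V$ by a key, and add up modulo $2$ the records that share a key.
\item[(c)] For binary matrices with $O(\sqrt V)$ rows and columns, compute a product, or a \textit{generalized inverse} of $A$, meaning a matrix $X$ with $AXA=A$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Routing, segmented sums and broadcasts, matrix products and triangular inversion on a mesh are treated in~\cite[Ch.~1]{Leighton}. For (b), keep each record of $\beta$ bits in a tile of side $O(\sqrt\beta)$. Comparing, adding or exchanging adjacent tiles takes $O(\sqrt\beta)$ iterations. Sorting~\cite{TK} and segmented sums take $O(\sqrt{V/\beta})$ such steps.

For (c), use systolic elimination~\cite{HQR}. Stream the rows of $[A\,|\,I]$ through one stage for each column of $A$. Stage $j$ keeps the first row that arrives with a one in column $j$, and adds it to each later row with a one in that column. This leaves an upper-triangular matrix $T=PA$ with the same kernel as $A$, each of whose rows is zero or has a one on the diagonal. Let $\Delta$ be the diagonal matrix marking the zero rows, and set $X=(T+\Delta)^{-1}P$. The columns of $I-XA=(T+\Delta)^{-1}\Delta$ lie in $\ker T$, so $AXA=A$.
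\end{IEEEproof}

We will repeatedly use the following device, which we call \textit{shrinking}. Suppose that phase $i$ of a computation involves only $O(2^{-i}V)$ bits. Run it in a square of its own, of side $O(2^{-i/2}\sqrt V)$, next to the square of phase $i-1$. At the end of the phase, sort the unfinished records to the front and hand them to the next square. Finished records stay behind, and are merged back in reverse order at the end. Lists of variable length are padded with dummy records. The squares fit in area $O(V)$, and a bounded number of the operations of Lemma~\ref{lem:tools} per phase takes $O(\sqrt V)$ iterations \textit{in total}.

\subsection{Lower bounds on the number of iterations and the decoding energy}

The following is the local sphere-packing bound of~\cite{GWS,SG}, in a form that is uniform in $\eps$ and $P_e$. The idea is theirs: a slightly worse channel must cause errors, and a bit that sees few outputs cannot tell the two channels apart.

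\begin{theorem}[after~\cite{GWS,SG}]
\label{thm:lower}
On the BEC or the BSC, every $(\eps,P_e)$-scheme with $P_e\le\eps^2$ has $\En\ge l=\Omega(\log(L/\eps))$. If it has a mesh decoder, then $\En\ge l=\Omega(\sqrt L/\eps)$.
\end{theorem}
\begin{IEEEproof}
Suppose each decoded bit depends on a fixed set of at most $\nu$ outputs. Choose $g=p+O(\eps)$ so that the channel with parameter $g$ has capacity $C-2\eps$. Let $P_g$ be the average bit-error probability on that channel. Since $k(1-h_b(P_g))\le m(C-2\eps)$, we have $h_b(P_g)\ge\eps$. For small $\eps$ this gives $P_g\ge\eps^{5/4}\ge P_e^{5/8}$.

Under $p$, the likelihood ratio of one noise symbol has fourth moment
\begin{equation*}
p\left(\frac gp\right)^4+(1-p)\left(\frac{1-g}{1-p}\right)^4=1+O(\eps^2).
\end{equation*}
Apply H\"older's inequality to the error event of each bit, and average over the bits using concavity. This gives $P_g\le P_e^{3/4}e^{O(\nu\eps^2)}$. Comparing the two bounds, $\nu=\Omega(L/\eps^2)$.

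Now $\nu\le5^l$ in any network, and $\nu\le(2l+1)^2$ on a mesh. Finally, there are at least $m$ PEs and $k\le mC/(1-h_b(P_e))\le m$, so $\En\ge l$.
\end{IEEEproof}

The mesh bound holds equally for any planar layout with a bounded density of PEs in which signals travel a bounded distance per iteration.

\subsection{Nested codes attain the optimal energy within a constant factor on the erasure channel}
\label{sec:bec}

\begin{theorem}
\label{thm:bec}
On the BEC, for every small $\eps$ and every $L\ge1$, there is a binary linear code of rate at least $C-\eps$ and length $m=O(L/\eps^2)$ with an elementary mesh decoder that uses $O(m)$ PEs, runs for $O(\sqrt m)$ iterations, and has block-error probability at most $e^{-L}$.

Hence, for $P_e\le\eps^2$, the least energy per bit of an $(\eps,P_e)$-scheme with a mesh decoder is
\begin{equation*}
\Theta\left(\frac{\sqrt{\ln(1/P_e)}}{\eps}\right).
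\end{equation*}
\end{theorem}

The decoder will recover the whole codeword. We encode systematically, so that this also recovers the message.

\subsubsection{The code}
The construction has a branching number $B\in\{16,32\}$. Theorem~\ref{thm:bec} uses $B=32$, and Section~\ref{sec:free} uses $B=16$. Fix a multiple $\kappa$ of $32$ with $p\kappa\ge2$. Let $J$ be the least integer with $643(4/B)^J\le\eps$. Set
\begin{equation*}
\lambda=\begin{cases}10\lceil\log_2 2L\rceil & \text{if }B=32,\\ 10\left(J+\lceil\log_2 2L\rceil\right)&\text{if }B=16,\end{cases}
\qquad t=\lceil L/\lambda\rceil,\qquad M=Bt,
\end{equation*}
\begin{equation*}
a_i=\kappa\lambda(B/4)^J4^{-i},\qquad n_i=\kappa^2\lambda(B/4)^{2J}B^{-i},\qquad \lambda_i=\frac{a_i^2}{n_i}=\lambda(B/16)^i.
\end{equation*}
For $0\le i\le J$ these are integers, and
\begin{equation}
\label{eq:lambda}
\lambda_i\ge\max\{\lambda,10(i+1)\},\qquad a_i\ge\kappa\lambda_i.
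\end{equation}
Also $n_J=\kappa a_J$, so $n_{J+1}$ is an integer. We have $a_0=\Theta(\lambda/\eps)$ and $n_0=\Theta(\lambda/\eps^2)$. The blocklength is
\begin{equation}
\label{eq:m}
m=Mn_0=\Theta\left((L+\lambda)/\eps^2\right).
\end{equation}

Divide the positions into $M$ blocks of length $n_0$. Divide each block into $B$ equal parts, and repeat down to depth $J+1$. This gives $M$ trees, in which a node of depth $i$ owns $n_i$ positions. The number $a_i$ is the fluctuation in the number of erasures that such a node is built to tolerate.

Each node $v$ of depth $i$ has a \textit{label} $s_v\in\F_2^{w_i}$, which is a linear function of its bits. Its subtree contains $r_i$ \textit{tree checks}. These numbers are
\begin{equation*}
w_i=4a_i,\quad r_i=\lceil pn_i\rceil-2a_i\quad(i\le J),\qquad w_{J+1}=n_{J+1},\quad r_{J+1}=0.
\end{equation*}
The label of a leaf is its string of bits. For a node $v$ of depth $i\le J$, let $u_v$ be the concatenation of its children's labels. We impose checks and define the label by
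\begin{equation*}
H_iu_v=0,\qquad s_v=G_iu_v.
\end{equation*}
The binary matrices $H_i$ and $G_i$, chosen below, have $c_i=r_i-Br_{i+1}$ and $w_i$ rows. Here $c_J\ge0$ because $p\kappa\ge2$, and $c_i\ge(2B-8)a_{i+1}-B\ge0$ for $i<J$. Both matrices have $O(a_i)$ rows and columns.

We require the label of each root to be zero. Finally, the nodes at each deeper level are tied together through a sparse graph.

\begin{lemma}
\label{lem:expander}
For each $i\ge1$ there is a bipartite graph $\Gamma_i$ with $B^iM$ left vertices of degree $20$ and $640\cdot2^iM$ right vertices, with the following property. In every nonempty set $S$ of at most $M$ left vertices, more than half have a neighbor that is adjacent to no other vertex of $S$.
\end{lemma}
\begin{IEEEproof}
Take $20$ classes of $Q=32\cdot2^iM$ right vertices, and let each left vertex choose one neighbor in each class uniformly and independently. If the property fails for a set of size $s$, then at least $10s$ of its $20s$ edges end at shared vertices. So at least $5s$ of its choices repeat an earlier choice. This has probability at most $2^{20s}(s/Q)^{5s}$. The probability that some set fails is therefore at most
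\begin{equation*}
\sum_{s=1}^M\left[\frac{e\,32^iM}{s}\left(\frac{16s}{Q}\right)^5\right]^s\le\sum_{s\ge1}\left(\frac e{32}\right)^s<1.
\end{equation*}
\end{IEEEproof}

For $1\le i\le J+1$, identify the left vertices of $\Gamma_i$ with the nodes of depth $i$. Each right vertex imposes a \textit{cross check}: the labels of its neighbors sum to zero. This completes the code. Since $w_i\le\kappa a_04^{-i}$, the number of binary constraints is at most
\begin{equation*}
M(r_0+w_0)+\sum_{i=1}^{J+1}640\cdot2^iMw_i\le M(pn_0+643\kappa a_0)=m\left(p+643(4/B)^J\right).
\end{equation*}
The rate is thus at least $C-\eps$.

\subsubsection{Few nodes are atypical}
Let $e_v$ be the number of erasures in $v$. Let $Z_v$ be the space of strings on the positions of $v$ that are supported on the erasures and satisfy all tree checks in the subtree of $v$.

\begin{definition}
Every leaf is \textit{sound}. A node $v$ of depth $i\le J$ is sound if its children are sound, $\dim Z_v=e_v-r_i$, and its label map is injective on $Z_v$.
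\end{definition}

Leaves also satisfy the last two conditions. Once the matrices are fixed, soundness of $v$ depends only on the erasure pattern inside $v$.

\begin{lemma}
\label{lem:sound}
The matrices can be chosen so that, with probability at least $1-e^{-L}$, every depth has fewer than $t$ unsound nodes.
\end{lemma}
\begin{IEEEproof}
Choose all the matrices uniformly and independently. Consider a node $v$ of depth $i\le J$. By Hoeffding's inequality, $|e_v-pn_i|\le a_i$ except with probability $2e^{-2\lambda_i}$. In that case
\begin{equation*}
a_i-1\le e_v-r_i\le3a_i.
\end{equation*}
Condition on such an erasure pattern and on the deeper matrices, and suppose the children of $v$ are sound. Their labels embed the direct sum of their spaces $Z$ as a subspace $U$ of dimension $e_v-Br_{i+1}=c_i+(e_v-r_i)$. Under this embedding, $Z_v$ is $U\cap\ker H_i$.

The restriction of $H_i$ to $U$ is a uniform linear map. It fails to be onto with probability at most $2^{c_i-\dim U}\le2^{1-a_i}$. If it is onto, then $\dim Z_v=e_v-r_i\le 3a_i$, and $G_i$ fails to be injective on $U\cap\ker H_i$ with probability at most $2^{3a_i-w_i}=2^{-a_i}$. By~\eqref{eq:lambda}, the probability that $v$ is unsound while its children are sound is at most $5e^{-2\lambda_i}$.

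Let $\pi_i$ be the probability, given the matrices, that a node of depth $i$ is unsound. The subtree of an unsound node contains an unsound node with sound children. Using~\eqref{eq:lambda} again,
\begin{equation}
\label{eq:mean}
\mathbb{E}\sum_{i=0}^JeB^{i+1}\pi_i\le5e\sum_{j=0}^J(j+1)B^{j+1}e^{-2\lambda_j}\le5e\cdot e^{-\lambda}\sum_{j\ge1}j\,(32e^{-10})^{j}\le\tfrac12e^{-\lambda}.
\end{equation}
Fix matrices for which the sum on the left is at most $e^{-\lambda}$. Nodes of equal depth are now unsound independently. The probability that some depth has $t$ or more of them is at most
\begin{equation*}
\sum_i\binom{B^iM}{t}\pi_i^t\le\sum_i\left(eB^{i+1}\pi_i\right)^t\le e^{-\lambda t}\le e^{-L}.
\end{equation*}
\end{IEEEproof}

\subsubsection{Decoding one node}
The procedure \Solve\ is given a node, its channel outputs and its true label. It makes two passes over the subtree.

The upward pass computes, for each node $v$, the affine space $\mathcal A_v$ of labels of strings that agree with the channel outputs and satisfy the tree checks in the subtree of $v$. The space is stored as $w_i$ equations. For a leaf, these just fix the unerased bits. For any other node, combine the children's equations with $H_iu=0$ into one system $Au=b$. Then $\mathcal A_v$ is the image of its solution set under $G_i$. Explicitly, if $X$ is a generalized inverse of $A$, and $Y$ is one of $F=G_i(I-XA)$, then
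\begin{equation*}
\mathcal A_v=\{s:(I-FY)(s-G_iXb)=0\}.
\end{equation*}

The downward pass starts from the given label. At a node $v$, it adds the equations $G_iu=s_v$ to the system $Au=b$, obtaining $A'u=b'$, and computes a generalized inverse $X'$ of $A'$. If $X'A'=I$, the solution $X'b'$ is unique. It is then the true $u_v$, and the pass continues at the children. Otherwise the whole call to \Solve\ is \textit{flagged}.

An unflagged call returns the true labels of all nodes in the subtree, including the leaves. These occupy $\sum_{j\ge i}B^{j-i}w_j=O(n_i)$ bits. \textit{A call on a sound node is never flagged.} Indeed, every node $v$ in its subtree is sound. The difference of two solutions at $v$ comes from an element of $Z_v$ with label zero, and so it is zero.

\begin{lemma}
\label{lem:solve}
For $B=32$, \Solve\ on a node of depth $i$ takes $O(a_i)$ iterations in a square of side $O(a_i)$.
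\end{lemma}
\begin{IEEEproof}
Use a square of side $\sigma a_i$ for a large constant $\sigma$. The input, the output and the matrices at the node occupy $O(n_i+a_i^2)=O(a_i^2)$ bits. By Lemma~\ref{lem:tools}, moving them and doing the algebra at the node takes $O(a_i)$ iterations. This settles $i=J$.

For $i<J$, cut the square into $16$ squares of side $\sigma a_{i+1}$. Four of them store the data of the node. The other twelve serve its $32$ children in three batches. The downward pass recomputes the children's spaces when it needs them, so the storage does not accumulate with depth. The running times $T_i^{\uparrow}$ and $T_i^{\downarrow}$ of the two passes satisfy
\begin{equation*}
T_i^{\uparrow}\le3T_{i+1}^{\uparrow}+O(a_i),\qquad T_i^{\downarrow}\le3T_{i+1}^{\uparrow}+3T_{i+1}^{\downarrow}+O(a_i).
\end{equation*}
Since $a_{i+1}=a_i/4$, both are $O(a_i)$.
\end{IEEEproof}

\subsubsection{Decoding the whole block}
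The decoder works in stages $i=0,\ldots,J+1$. Stage $i$ begins with a set $S_i$ of at most $M$ \textit{active} nodes of depth $i$, outside which all bits are known. For each cross check at depth $j\ge i$, it also has the \textit{residual}, which is the sum of the labels of those neighbors that lie outside the active subtrees. Initially $S_0$ is the set of roots and all residuals are zero. A stage has three steps.
\begin{enumerate}
\item \textit{Find the active labels.} For $i=0$ they are zero. For $i\ge1$, a cross check with exactly one unknown label gives that label as its residual. Use all such checks, update the residuals, and repeat. By Lemma~\ref{lem:expander}, each round finds more than half of the remaining labels. If $i=J+1$, decoding is now complete.
\item \textit{Run \Solve\ on each active node.} Give up if more than $t$ calls are flagged.
\item \textit{Update.} Let $S_{i+1}$ consist of the children of the flagged nodes. Add the labels found by the other calls to the residuals at depths $j>i$.
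\end{enumerate}
We have $|S_{i+1}|\le Bt=M$, as required. Only unsound nodes are flagged, so by Lemma~\ref{lem:sound} the decoder returns the transmitted codeword with probability at least $1-e^{-L}$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:bec}]
Take $B=32$. Then $\lambda^2=O(\sqrt L)$, and $m=\Theta(L/\eps^2)$ by~\eqref{eq:m}. We show that stage $i$ runs in area $O(V_i)$ and time $O(\sqrt{V_i})$, where $V_i=2^{-i}m$. Shrinking then proves the first claim, and Theorem~\ref{thm:lower} gives the second.

Every label has at least $a_J=\kappa\lambda2^J$ bits, while $\log m=O(\lambda+J)$. So the address of a node or check is at most a constant times as long as any label. Let each active node carry its own address, its channel outputs, and the addresses of the cross checks of all nodes in its subtree. This is $O(n_i)$ bits per node, and $O(32^{-i}m)$ bits in all. The residuals still needed occupy $\sum_{j\ge i}O(2^jMw_j)=O(2^{-i}Ma_0)$ bits. Both quantities are $O(V_i)$.

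In step 1, each active node first fetches its $20$ residuals by sorting. In a round, each node with an unknown label has $20$ records of $O(w_i)$ bits. Sorting them by check, and then by node, identifies the checks with one unknown neighbor and delivers the labels. One more such pass updates the residuals. The number of records at least halves in every round. By shrinking, all the rounds together take $O(\sqrt{Mw_i})$ iterations.

In step 2, use $\lceil M/\lambda\rceil$ squares of side $O(a_i)$, each serving at most $\lambda$ nodes in turn. Their inputs and outputs fit, because $\lambda n_i\le a_i^2$. Since $\lambda=O(M)$, the total area is $O(Ma_i^2/\lambda)=O(16^{-i}m)$. By Lemma~\ref{lem:solve}, the time is
\begin{equation*}
O(\lambda a_i)=O(4^{-i}\lambda^2/\eps)=O(4^{-i}\sqrt m).
\end{equation*}

In step 3, the update at depth $j$ is one sort-and-add on $O(MB^{j-i}w_j+2^jMw_j)$ bits. The first term grows geometrically in $j$ up to $O(Mn_i)$. The second decreases geometrically from $O(V_i)$. So all the updates can run side by side within a square of side $O(\sqrt{V_i})$.
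\end{IEEEproof}

\subsection{The binary symmetric channel at very low error probabilities}

Errors cannot be removed by solving linear systems. If $P_e$ is small enough, however, there is time to search small blocks exhaustively, and shrinking does the rest.

\begin{theorem}
\label{thm:bsc}
On the BSC, for every small $\eps$ and every $L$ with $\ln L\ge\eps^{-3}$, there is a binary linear code of rate at least $C-\eps$ and length $m=O(L/\eps^2)$ with an elementary mesh decoder that uses $O(m)$ PEs, runs for $O(\sqrt m)$ iterations, and has block-error probability at most $e^{-L}$. In this range the least energy per bit of a mesh decoder is therefore $\Theta(\sqrt L/\eps)$.
\end{theorem}

The parameters of this subsection are separate from those of Section~\ref{sec:bec}. Let $h=h_b(p)=1-C$. Let $\delta=2^{-J}=\Theta(\eps)$, with a small constant of proportionality to be chosen at the end, and put $\delta_i=2^i\delta$.

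\begin{definition}
A \textit{$K$-ladder} of length $n$ consists of linear maps $f_0,\ldots,f_J$ on $\F_2^n$ and decoders $D_0,\ldots,D_J$. The map $f_0$ has at most $(h+K\delta)n$ output bits, and $f_i$ has at most $K\delta_in$ for $i\ge1$. For a noise string $z$ of the channel, $D_i$ recovers $z$ from $f_0(z),\ldots,f_i(z)$ except with probability $e^{-\delta_i^2n}$. The map $f_J$ is the identity, and $D_J$ never errs.
\end{definition}

We use Reed--Solomon (RS) codes across $N$ strings in the usual way. Cut each string into symbols of $\lceil\log_2(N+1)\rceil$ bits, and treat corresponding symbols as one RS word. Then $2e$ syndromes correct $e$ wrong strings, and $e$ syndromes recover $e$ missing ones. These computations take polynomial time and linear space. A mesh can perform them on all the words in parallel, by simulating a Turing machine in a separate square for each word. Fix an absolute constant $\tau$ so large that words of $O(n^{1/\tau})$ symbols, each of $O(\log n)$ bits, take $O(n^{1/4})$ iterations.

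\begin{lemma}
\label{lem:ladder}
Under the assumptions of Theorem~\ref{thm:bsc}, there is a $K$-ladder with $K=O(1)$ and with length $n$ satisfying $3L/\delta\le n=O(L/\delta)$. Its maps and decoders run on a mesh of $O(n)$ elementary PEs in $J^{O(1)}\sqrt n$ iterations. The constant $K$ does not depend on the ratio $\delta/\eps$.
\end{lemma}
\begin{IEEEproof}
\textit{A short ladder.} Let $b=\lfloor\frac15\log_2(3L/\delta)\rfloor$. The assumption on $L$ gives $\delta^2b\ge\ln 2J$. Put $\theta=\log_2\frac{1-p}p$. A string of length $b$ and weight at most $(p+\delta_i)b$ has probability at least $2^{-(h+\theta\delta_i)b}$, so there are at most $2^{(h+\theta\delta_i)b}$ such strings. The noise is one of them except with probability $e^{-2\delta_i^2b}$.

Choose $f_0$ at random with $\lceil(h+(\theta+3)\delta)b\rceil$ rows, and $f_i$ with $\lceil(\theta+3)\delta_ib\rceil$ rows for $0<i<J$. Let $D_i$ search the strings above for a match. Its error probability $q_i$ has mean at most $e^{-2\delta_i^2b}+2^{-3\delta_ib}\le2e^{-2\delta_i^2b}$. Thus $\sum_{i<J}e^{\delta_i^2b}q_i$ has mean at most $2Je^{-\delta^2b}\le1$, and some choice is a $(\theta+4)$-ladder. It runs in $2^bb^{O(1)}$ iterations on $O(b)$ PEs.

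\textit{Lengthening a ladder.} Suppose we have a $K$-ladder of length $n'\ge b$, and $K\delta n'\ge\lceil\log_2(N+1)\rceil$. We build a $50K$-ladder on strings $(z_1,\ldots,z_N)$ of length $n'N$. For $i<J$ and $1\le j\le J$, put $\alpha_{ij}=\min\{1,4^{i+2-j}\}$. The new $i$th map lists, for every $j$, enough RS syndromes of $(f_j(z_1),\ldots,f_j(z_N))$ to correct $\lfloor\alpha_{ij}N\rfloor$ errors. If this calls for $N$ or more syndromes, it lists the strings themselves. The new zeroth map also lists every $f_0(z_v)$. We have $\sum_j\alpha_{ij}\delta_j\le12\delta_i$, and padding to whole symbols at most doubles the bound on each length. So the syndromes in the $i$th map occupy at most $48K\delta_in'N$ bits.

The new $i$th decoder takes $j=1,\ldots,J$ in turn. It estimates each $z_v$ using $D_{j-1}$, applies $f_j$ to the estimates, and corrects the results using the syndromes. At the end it has every $f_J(z_v)=z_v$. It can fail only if, for some $j$ with $\alpha_{ij}<1$, the decoder $D_{j-1}$ errs on more than $\alpha_{ij}N$ blocks when given correct inputs. The probability of this is at most
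\begin{equation*}
\sum_{j:\alpha_{ij}<1}2^Ne^{-\delta_{j-1}^2n'\alpha_{ij}N}\le J2^Ne^{-4\delta_i^2n'N}\le e^{-\delta_i^2n'N}.
\end{equation*}

\textit{Reaching length $n$.} Lengthen once with $N=b$, and then $\tau$ times with $N=\lceil(3L/(\delta b^2))^{1/\tau}\rceil$. The conditions on $N$ hold for small $\eps$, since $b=\Omega(\eps^{-3})$. The result has $K=50^{\tau+1}(\theta+4)$ and the required length. Each lengthening multiplies the number of PEs per bit by a constant. It uses $O(J^2)$ rounds of rearrangements, parallel RS computations and parallel calls to the shorter ladder. There are boundedly many lengthenings, and $2^b\le n^{1/5}$, so the time bound follows.
\end{IEEEproof}

To shrink, we must know which blocks are finished. For this we use a hash built on the pattern of~\cite{IKOS}. Let $\beta=\lceil\log_2n\rceil$ and $s=\lceil(n/\beta)^{1/\tau}\rceil$. Encode an $n$-bit string with the $\tau$-fold tensor power of a $[2s,s,s+1]$ RS code over $\F_{2^\beta}$. Then apply an independent uniform linear map to each symbol, reducing it to $\lceil\delta\beta\rceil$ bits. The resulting linear map $\phi$ has $O(\delta n)$ output bits and takes $O(\sqrt n)$ iterations on $O(n)$ PEs.

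A nonzero input has at least $s^\tau\ge n/\beta$ nonzero encoded symbols, so $\phi$ sends it to zero with probability at most $2^{-\delta n}$. The ladder does not depend on $\phi$. By averaging, we can fix $\phi$ so that the probability that some $D_i$ returns a wrong string with the same hash as the noise is at most $J2^{-\delta n}$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:bsc}]
A codeword consists of $M=1/\delta$ blocks $x_1,\ldots,x_M$ of length $n$, so $m=\Theta(L/\eps^2)$. We require $f_0(x_v)=0$ and $\phi(x_v)=0$ for every $v$. For $1\le i\le J$, we also require $t_i=\lfloor4^{1-i}M\rfloor$ RS syndromes of $(f_i(x_1),\ldots,f_i(x_M))$ to vanish. The number of constraints is at most
\begin{equation*}
m(h+O(\delta))+\sum_{i\ge1}2t_iK\delta_in=m(h+O(\delta)).
\end{equation*}
Choose $\delta/\eps$ so that the rate is at least $C-\eps$.

Applying these maps to the received word gives their values on the noise blocks $z_v$. At stage $0$ all blocks are active. At stage $i$, the decoder applies $D_i$ to each active block. It accepts an estimate whose hash equals $\phi(z_v)$, and subtracts its contribution from all later syndromes. The other blocks stay active. If there are at most $t_{i+1}$ of them, the syndromes give their values $f_{i+1}(z_v)$, and the next stage can begin.

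Decoding fails only if a wrong estimate is accepted, or if some $D_i$ errs on more than $4^{-i}M$ blocks. This has probability at most
\begin{equation*}
MJ2^{-\delta n}+\sum_{i<J}2^Me^{-\delta_i^2n4^{-i}M}=MJ2^{-\delta n}+J2^Me^{-\delta n}\le e^{-L},
\end{equation*}
because $\delta n\ge3L$ and $L\ge e^{\eps^{-3}}$.

At stage $i$, the active blocks occupy $O(4^{-i}m)$ bits and the remaining syndromes occupy $O(2^{-i}m)$ bits. Each RS word is stored as its active entries, their indices and its syndromes, which costs only a constant factor more. By shrinking, all the movement of data takes $O(\sqrt m)$ iterations. The ladders, hashes and RS computations add $J^{O(1)}\sqrt n+M^{O(1)}$ iterations over all stages. This too is $O(\sqrt m)$, since $\sqrt n=2^{-J/2}\sqrt m$. The matching lower bound is Theorem~\ref{thm:lower}.
\end{IEEEproof}

\subsection{Optimizing the total power}

How close to the Shannon limit can the total power come? Let the BSC arise from hard decisions on a Gaussian channel, and fix a rate $R\in(0,1)$. Let $P_{Sh}$ be the transmit power at which the capacity equals $R$. As in~\cite{GWS}, the total power is $P_T+\gamma\En$, where $\gamma$ accounts for the technology and the throughput. Put $u=\gamma\sqrt L$. For each small $u$, and all $P_e$ sufficiently small in terms of $u$, the optimum over schemes with mesh decoders is
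\begin{equation*}
P_{total}=P_{Sh}+\Theta(\sqrt u).
\end{equation*}
To attain this, take $P_T=P_{Sh}+\sqrt u$. Then $\eps=\Theta(\sqrt u)$, and Theorem~\ref{thm:bsc} gives $\gamma\En=O(\sqrt u)$. Conversely, Shannon's theorem forces $P_T\ge P_{Sh}-o(1)$ as $P_e\to0$. If also $P_T\le P_{Sh}+\sqrt u$, then Theorem~\ref{thm:lower} applies with $\eps=\Theta(\sqrt u)$ and gives $\gamma\En=\Omega(\sqrt u)$.

\section{A decoder with unrestricted wires}
\label{sec:free}

We now let any PE be wired to any four others at no cost, as~\cite{GWS} does. Distance no longer matters, and the main expense of our erasure decoder is its arithmetic. Let $\omega$ be the exponent of matrix multiplication over $\F_2$. The bound $\omega\le9/4$ was proved over $\mathbb C$ in~\cite{OpenAI}, and it holds over every field by~\cite[Theorem~1.1]{ABZ}.

\begin{theorem}
\label{thm:free}
Fix $\eta>0$. On the BEC, for every small $\eps$ and every $L\ge1$, there is a binary linear code of rate at least $C-\eps$ with an elementary decoder of block-error probability at most $e^{-L}$ for which
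\begin{equation*}
l\le\log^{O(1)}(L/\eps),\qquad \En\le\eps^{-(\omega-2+\eta)}\log^{O(1)}(L/\eps)\le\eps^{-1/4-\eta}\log^{O(1)}(L/\eps).
\end{equation*}
The implied constants depend on $p$ and $\eta$.
\end{theorem}

We use the processor-efficient inversion of Kaltofen and Pan~\cite{KP}. It inverts a nonsingular $s\times s$ matrix over $\F_{2^\beta}$ with $s^{\omega+\eta}\log^{O(1)}s$ field operations in depth $\log^{O(1)}s$. It uses random field elements, and fails with probability at most $s^{O(1)}2^{-\beta}$.

\begin{IEEEproof}
Take the code of Section~\ref{sec:bec} with $B=16$. Then $a_j^2=\lambda n_j$ at every depth, and both $\lambda$ and $\log m$ are $\Theta(\log(L/\eps))$.

We first turn inversion into generalized inversion, by the random preconditioning of~\cite{BGH}. Pad $A$ to an $s\times s$ matrix, and let $\hat A=UAW$ for uniform $U$ and $W$. By the Schwartz--Zippel lemma, except with probability $s^{O(1)}2^{-\beta}$, the matrices $U$ and $W$ are invertible and the leading $r\times r$ block $\hat A_r$ is invertible exactly when $r\le\operatorname{rank}A$. Find the largest such $r$ by binary search, checking each attempted inverse by multiplication. Then $X=W\operatorname{diag}(\hat A_r^{-1},0)\,U$ satisfies $AXA=A$.

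Run \Solve\ over $\F_{2^\beta}$ with this subroutine, and flag the call also if any test of $AXA=A$ fails. An unflagged call still returns the true labels. Ranks do not change under field extension, so a sound node is flagged only through unlucky random choices. For a suitable $\beta=O(\log m)$, this has probability at most $e^{-2\lambda}$ for each erasure pattern.

Use the same random elements for all calls at a given stage. The matrices being inverted do not depend on the received values. So, once these elements are fixed, whether a node would be flagged depends only on its own erasure pattern. Repeat the proof of Lemma~\ref{lem:sound} with $\pi_i$ as the probability of being flagged. The factor $5$ in~\eqref{eq:mean} becomes $6$, and the mean remains below $e^{-\lambda}$. We can therefore fix the random elements along with the matrices, keeping the error probability at most $e^{-L}$.

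Now build the decoder as a Boolean circuit, treating all nodes of equal depth in parallel and keeping the results of the upward pass. At each stage, the algebra at depth $j$ costs at most
\begin{equation*}
\frac m{n_j}\,a_j^{\omega+\eta}\log^{O(1)}m\le m\lambda\,a_0^{\omega-2+\eta}\log^{O(1)}m
\end{equation*}
gates. There are $O(\log m)$ stages and depths, and $a_0=O(\lambda/\eps)$. The remaining steps are $\log^{O(1)}m$ sorts and segmented sums on $O(m)$ bits. Sorting networks and prefix circuits perform these with $m\log^{O(1)}m$ gates. The circuit thus has depth $\log^{O(1)}m$ and size $m\,\eps^{-(\omega-2+\eta)}\log^{O(1)}m$.

Reduce every fan-out to two with trees of buffers, and give each gate a PE that re-evaluates it at every iteration. The outputs are correct once the number of iterations reaches the depth. Since $k=\Omega(m)$, the bound on $\En$ follows.
\end{IEEEproof}

\section{Discussion and conclusions}

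On a planar mesh, the bound that comes from counting the outputs within reach of a bit is the true cost of decoding erasures, up to a constant. Neither the arithmetic nor the one-bit wires add to its order. With free wiring, the cost at $P_e=\eps^2$ lies between $\Omega(\log(1/\eps))$ and $\eps^{-1/4-o(1)}$. Raising this lower bound to any positive power of $1/\eps$ for elementary erasure decoders would prove $\omega>2$.

Our results have several limits. The codes are shown to exist by random choice, and the constants are large. We do not charge for encoding or for storing the schedule of the PEs. We do charge for idle PEs, as~\cite{GWS} does, so the energy lower bound does not cover circuits whose elements can sleep for free. Most importantly, on the BSC we have matched the bound only at error probabilities that are doubly exponentially small in a power of $1/\eps$. Whether errors can be decoded as quickly as erasures when $P_e$ is a power of $\eps$ remains open.

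\end{document}
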